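# A Logarithmic Time Cost for Even Cargo Delivery in Galton–Watson Dendritic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The least mean time in which a molecular cargo can be delivered evenly to the synapses of a random dendritic tree is determined up to constant factors. The tree is a supercritical Galton–Watson tree with finitely many types, a primitive mean matrix, bounded branching and no dead ends, and its synapses lie at depth $n$. The cargo learns the tree only by moving on it, but may have unlimited memory. Unevenness is measured by the mean Kullback–Leibler divergence of the absorption probabilities from the uniform distribution. If the types obey an exact balance rule at every node, perfectly even delivery takes linear time. Otherwise, the optimal time for unevenness at most $\varepsilon$ is of order $n\log(n/\varepsilon)$, for all $e^{-n}\le\varepsilon\le n/2$. In this second case, all mechanisms of a given positive speed deliver almost exclusively to one exponentially small fraction of the synapses, which is determined by the tree. On single-type trees with random branching and equal segment lengths, the Persistent Telegraph Process with Pauses, with a uniform choice of segment at each node, needs time at least of order $n^{3/2}$ to keep the unevenness bounded.

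## 1. Introduction

Protein synthesis at synapses depends on messenger RNA (mRNA) that is made in the soma and carried through the dendrites by molecular motors. The cargo moves in both directions, alternating runs and pauses (Song et al. 2018). Useful transport must be reasonably fast, and it must serve many synapses. The second requirement is often called synaptic democracy (Bressloff and Levien 2015).

Theoretical work has examined these requirements for particular mechanisms. Newby and Bressloff (2009) studied intermittent search on trees. Williams et al. (2016) found a trade-off between speed and precision when mass-action transport has to match local demand. Basnarkov (2026) coupled a Persistent Telegraph Process with Pauses (PTPP) on each segment to a semi-Markov walk on the tree. In that model, anterograde persistence gives delivery times linear in distance, while retrograde persistence gives long and nearly equal times. That study asks how remote synapses can be supplied efficiently, and names regulated bias and nonuniform branching probabilities among the features to explore. This suggests asking what the best possible local regulation could achieve.

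Related mathematical results treat specific walks or algorithms. Lyons, Pemantle and Peres (1995, 1996) proved that simple and transient biased walks on Galton–Watson trees leave through an exponentially small fraction of a distant generation. This is known as dimension drop. For the related Gibbs measure of a branching random walk at high temperature, Ho and Maillard (2022) gave a sampler whose cost per level is exponential in $n/\varepsilon$, where $\varepsilon$ is the Kullback–Leibler error. Lee and Wu (2024) obtained polynomial-time sampling in total variation for the continuous random energy model. However, we know of no superlinear lower bound valid for all algorithms in this easy regime, and of no result identifying the optimal order.

Here we solve the optimization problem, up to constants, over all mechanisms that learn the tree by moving on it. Morphology is modeled by a finite-type branching process with bounded branching and no dead ends, cut at depth $n$. The types can represent calibers, as in generative models of dendrites (Burke et al. 1992). Unless they obey an exact balance rule, the optimal time is of order $n\log(n/\varepsilon)$ for $e^{-n}\le\varepsilon\le n/2$. Dimension drop then holds for every walk of positive speed, whatever its memory.

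The lower bound uses a score that is large along the path to a typical synapse but cannot be made large quickly. Its core is a tree version of the second-moment argument of O'Donnell and Servedio (2007) for decision trees. The upper bound combines the backtracking walk of Sinclair and Jerrum (1989), exact regenerative sampling (Asmussen et al. 1992; Lee et al. 2014), look-ahead as in Lee and Wu (2024), and the layers of Ho and Maillard (2022).

Section 2 presents the model, the results and the main proofs. Section 3 gives examples, and Section 4 discusses implications and limitations. The remaining proofs are in the Supplementary Information.

## 2. Theoretical Model

### 2.1 Random trees and transport mechanisms

Each node has a type from a finite set. A node of type $a$ has a random ordered list of between $1$ and $b$ typed daughters. The law of this list depends only on $a$, and nodes reproduce independently. The root $o$ is the soma and has a fixed type. Write $|x|$ for the depth of $x$ and $x_j$ for its ancestor at depth $j$. Edges are dendritic segments, and the $N$ nodes at depth $n$ are absorbing synapses.

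Let $M_{aa'}$ be the mean number of daughters of type $a'$ of a node of type $a$. We assume that $M$ is primitive, with Perron eigenvalue $m>1$. Its right and left Perron vectors $h,u$ are normalized by $\sum u_a=\sum u_ah_a=1$, so that
$$m^{-k}(M^k)_{aa'}=h_au_{a'}+O(e^{-ck}).\tag{1}$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the reproduction laws.

Write $h(x)$ for the value of $h$ at the type of $x$. The *imbalance* at $x$ is
$$\xi_x=\frac1{m\,h(x)}\sum_{y\text{ daughter of }x}h(y)-1 .$$
Given that $x$ has type $a$, it has mean zero and some standard deviation $\sigma_a$. Put
$$\sigma=\sum_a u_ah_a\sigma_a .$$
Thus $\sigma=0$ exactly when every imbalance vanishes almost surely.

A *mechanism* starts at the soma, and at each step it waits or moves to a neighboring node. On visiting a node it learns that node's list of daughters. Its decisions may depend on $n$, on the reproduction laws, on everything it has seen and on independent randomness. Induction on the number of steps gives the following property.

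**(P)** Given the history of the cargo, the subtrees rooted at the unvisited daughters of visited nodes are independent Galton–Watson trees with known root types.

The cargo is absorbed at the first synapse $X$ that it reaches, at a time $T$ assumed almost surely finite. A cargo of speed at most $v$ on segments of length $l$ defines a mechanism through the segments it traverses, and its physical delivery time is at least $Tl/v$.

The absorption probabilities and conditional mean first-passage times (CMFPTs) are
$$\pi_s=\mathbb P(X=s\mid\text{tree}),\qquad \gamma_s=\mathbb E[T\mid X=s,\text{tree}].$$
The *unevenness* and the optimal time are
$$\Delta=\mathbb E\sum_s\pi_s\log(N\pi_s),\qquad T^*(n,\varepsilon)=\inf\{\mathbb ET:\Delta\le\varepsilon\}.$$
These expectations include the randomness of the tree.

### 2.2 Relationships between delivery time and evenness

**Theorem 1.** *If $\sigma=0$, then $n\le T^*(n,\varepsilon)\le Cn$ for all $\varepsilon\ge0$. If $\sigma>0$, then for all $n\ge1$ and $e^{-n}\le\varepsilon\le n/2$,*
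$$c\,n\log(n/\varepsilon)\le T^*(n,\varepsilon)\le C\,n\log(n/\varepsilon).$$

The main obstruction is that the quickly reachable synapses are the same for all mechanisms.

**Theorem 2.** *Let $0<K<\sigma^2$. There are constants $c,C,r_0$, depending also on $K$, with the following property. For integers $r\ge r_0$ and $n\ge r_0r$, put $D=n/(rm^r)$. There is a set $F=F_{n,r}$ of synapses, determined by the tree alone, such that*
$$\mathbb E|F|\le Cm^ne^{-cD},\qquad \mathbb E\big[|F|/N\big]\le Ce^{-cD},\tag{2}$$
*and every mechanism satisfies*
$$\mathbb P(T\le Krn,\ X\notin F)\le2e^{-cD}.\tag{3}$$

Now consider the model of Basnarkov (2026) with equal segment lengths $l$, velocity $v$, pausing rate $\lambda$ and persistence probabilities $\alpha,\beta<1$. At each node the cargo enters a uniformly chosen adjacent segment. By the traversal probabilities derived there, its next distinct node is
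$$\chi=\exp[(\beta-\alpha)\lambda l/v]$$
times as likely to be the parent as to be any given daughter. We call this sequence of nodes the $\chi$-biased walk.

**Theorem 3.** *Suppose that there is one type and that the number of daughters is not constant. For every $\chi>0$ and $\varepsilon\ge1/n$, if the $\chi$-biased walk has $\Delta\le\varepsilon$, then*
$$\mathbb ET\ge c\,n\sqrt{n/\varepsilon}.$$

The constant does not depend on $\chi$, so the persistence may be tuned to $n$. The proof is in Section C.

### 2.3 A score for synapses

Let $Z_k(x)$ be the number of descendants of $x$ that lie $k$ levels below it, and let $Y_k(x)=m^{-k}Z_k(x)$. Let $W_k(x)=m^{-k}\sum_y h(y)/h(x)$, summed over the same descendants. This is a martingale of mean one, and $cY_k\le W_k\le CY_k$. The argument $x$ is omitted at the root, and $\mathcal F_j$ denotes the tree down to depth $j$. The following standard estimates are proved in Section A.

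**Lemma 1.** *There is $c_0>0$ such that, uniformly in the root type and in $k$:*

(a) $\mathbb Ee^{\theta Y_k}\le e^{C\theta}$ *for* $0\le\theta\le c$.

(b) $\mathbb E[1/Z_k]\le Ce^{-ck}$.

(c) $\mathbb P(m^jY_k<c_0Z_j\mid\mathcal F_j)\le C/Z_j$ *for* $j\le k$, *and* $\mathbb P(Y_k\le w)\le Cw^c$ *for* $w>0$.

(d) $\mathbb E|Y_k-Y_r|\le Ce^{-cr}$ *for* $k\ge r$.

(e) *If $f(s)\in[0,1]$ depends on the synapse and the tree, then* $\mathbb E[N^{-1}\sum_sf(s)]\le C\,(m^{-n}\mathbb E\sum_sf(s))^c$.

For $y$ of type $a$, let $g_y=\xi_y/\sigma_a$, with $g_y=0$ if $\sigma_a=0$. Given the type, $g_y$ has mean zero and variance at most one. It is bounded in absolute value by a constant $G$. Define
$$S_r(x)=\sum_{y}g_y,$$
where the sum runs over $x$ and its descendants fewer than $r$ levels below it.

**Lemma 2.** *Uniformly in the root type,*
$$\mathbb Ee^{\theta S_r}\le e^{C\theta^2m^r}\quad\text{for }|\theta|\le cm^{-r/2},\tag{4}$$
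$$\mathbb E[W_rS_r]=\sigma r+O(1).\tag{5}$$

*Proof.* Let $V=\sum_{k<r}m^kY_k$ be the number of terms in $S_r$. Hoeffding's lemma, applied level by level, gives $\mathbb E\exp(2\theta S_r-2\theta^2G^2V)\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{\theta S_r}\le\big(\mathbb Ee^{2\theta^2G^2V}\big)^{1/2}.$$
Since $V$ is at most $Cm^r$ times a convex combination of the $Y_k$, Lemma 1(a) gives (4).

Next, $W_r-1=\sum_{|y|<r}m^{-|y|}h(y)\xi_y/h(o)$. Terms belonging to different nodes are orthogonal, and $\mathbb ES_r=0$. For a root of type $a$, therefore,
$$\mathbb E[W_rS_r]=\sum_{k<r}\sum_{a'}m^{-k}(M^k)_{aa'}\,h_{a'}\sigma_{a'}/h_a .$$
Now (1) gives (5). ∎

By (5), a window of $r$ levels on the path to a typical synapse has mean score about $\sigma r$. A cargo that visits $V$ nodes in that range of depths can shift this mean by at most $\sqrt V$. It therefore needs about $\sigma^2r$ steps per level. Summed over all windows, the discrepancy exceeds the noise in (4) until $r$ is close to $\log_m n$.

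*Proof of Theorem 2.* Define $\eta\in(0,1/4)$ by $K=(1-4\eta)^2\sigma^2$. Let $I=\lfloor n/r\rfloor$ and $n'=rI\ge(1-1/r_0)n$. Set
$$\Psi(s)=\sum_{i=0}^{I-1}S_r(s_{ir}),\qquad F=\{s:\Psi(s)\le(1-\eta)\sigma n'\}.$$

*The set $F$ is small.* Conditioning successively at depths that are multiples of $r$ gives
$$\mathbb E\sum_sh(s)e^{-\theta\Psi(s)}\le h(o)\,m^n\Big(\max_a\mathbb E_a[W_re^{-\theta S_r}]\Big)^I,$$
where $a$ is the root type. By (4), $m^{-r/2}|S_r|$ has a bounded exponential moment, and $W_r$ has a bounded second moment. Using $e^{-z}\le1-z+z^2e^{|z|}$ and (5), we obtain, for large $r_0$ and $0<\theta\le cm^{-r/2}$,
$$\mathbb E_a[W_re^{-\theta S_r}]\le\exp\big(-\theta(1-\eta/2)\sigma r+C\theta^2m^r\big).$$
Hence
$$\mathbb E|F|\le Cm^n\exp\big[-I(\theta\eta\sigma r/2-C\theta^2m^r)\big].$$
Taking $\theta$ to be a small multiple of $rm^{-r}$ proves the first bound in (2). The second follows from Lemma 1(e).

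*The visited part of the score is small.* Let $t=Krn$. Call a node *explored* if it is visited before time $\min(T,\lfloor t\rfloor)$, and let $S^*(x)$ be the part of $S_r(x)$ contributed by explored nodes. With $\rho=\sqrt{t/I}$, define
$$\varphi(z)=\begin{cases}z^2/(2\rho),&|z|\le\rho,\\ |z|-\rho/2,&|z|>\rho.\end{cases}$$
This function is nonnegative and 1-Lipschitz, and
$$z\le\varphi(z)+\rho/2,\qquad \varphi(z+g)\le\varphi(z)+\varphi'(z)g+g^2/(2\rho).$$

Let $\Phi=\sum_x\varphi(S^*(x))$, summed over all nodes at depths $0,r,\dots,(I-1)r$, and follow this sum as the cargo moves. It starts at zero. A first visit to $y$ changes at most one argument, by $g_y$. By (P), each increment of $\Phi$ has conditional mean at most $1/(2\rho)$, and its absolute value is at most $G$. Azuma's inequality gives
$$\mathbb P\big(\Phi>t/(2\rho)+\eta\sigma n'\big)\le e^{-cn^2/t}\le e^{-cD}.$$
Outside this event, for large $r_0$, every synapse $s$ satisfies
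$$\sum_{i<I}S^*(s_{ir})\le\Phi+\frac{I\rho}2\le\sqrt{tI}+\eta\sigma n'\le(1-2\eta)\sigma n'.\tag{6}$$

*The unvisited part is centered noise.* Condition on a history with $T\le t$. All strict ancestors of $X$ are explored. The rest of $\Psi(X)$ is therefore a sum of terms $S_{j(z)}(z)$ with $j(z)\le r$, over at most $bt$ distinct unexplored daughters $z$ of explored nodes. The nodes $z$ and the integers $j(z)$ are determined by the history.

By (P) and (4), this sum has moment generating function at most $\exp(C\theta^2m^rt)$ for $|\theta|\le cm^{-r/2}$. Take $\theta$ to be a small multiple of $1/(rm^r)$. The sum then exceeds $\eta\sigma n'$ with probability at most $e^{-cD}$. Together with (6), this proves (3). ∎

### 2.4 Lower bound for the mean delivery time

We now prove the lower bound in Theorem 1 for $\sigma>0$. Consider a mechanism with $\Delta\le\varepsilon$ and $\mathbb ET=An<\infty$. Necessarily $A\ge1$. Let $P$ be the joint law of the tree and $X$, and let $U$ be the joint law of the tree and a uniform synapse. Then $\Delta$ is the Kullback–Leibler divergence of $P$ from $U$.

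Take $K=\sigma^2/2$ and $r=\max(r_0,\lceil2A/K\rceil)\le CA$. If $D=n/(rm^r)$ exceeds a large constant, Theorem 2 applies, and together with Markov's inequality it gives $P(X\in F)\ge1/4$. By data processing,
$$\varepsilon\ge P(X\in F)\log\frac1{U(X\in F)}-\log2\ge cD-C.$$
So $D\le C(1+\varepsilon)$ in all cases, which implies
$$\log\frac n{1+\varepsilon}\le CA.\tag{7}$$
This suffices when $\varepsilon\ge1$. For $e^{-n}\le\varepsilon<1$, it remains to show that $\log(1/\varepsilon)\le CA$.

Now let $r=\lceil C'A\rceil$, with $C'$ large. If $r>n/12$, then $\log(1/\varepsilon)\le n\le CA$. Otherwise $[n/3,2n/3]$ contains at least $n/(6r)$ disjoint ranges of depths $[j,j+r)$. In one of them, the expected number of visited nodes is at most $6Ar$. Fix that $j$, put $f=S_r(X_j)$, and let $S^*$ refer to all nodes visited before absorption. By (P) and orthogonality of martingale increments,
$$\mathbb E_Pf=\mathbb ES^*(X_j)\le\Big(\mathbb E\sum_{|x|=j}S^*(x)^2\Big)^{1/2}\le\sqrt{6Ar}.\tag{8}$$

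To estimate $\mathbb E_Uf$, let $\zeta=\min_a\mathbb E_a[W_rS_r]=\sigma r+O(1)$ and $B_x=Y_{n-j}(x)$. Then
$$\mathbb E_Uf-\zeta=\mathbb E\,\frac{\sum_{|x|=j}B_x(S_r(x)-\zeta)}{\sum_{|x|=j}B_x}.$$
We have $|S_r(x)-\zeta|\le Cb^r$, and (1) gives
$$\mathbb E[B_x\mid\mathcal F_{j+r}]=h(x)W_r(x)\big(1+O(e^{-cn})\big).$$
Given $\mathcal F_j$, the terms of the numerator are thus independent, with means at least $-Cb^re^{-cn}$ and variances at most $Cb^{2r}$. By Lemma 1(c), the denominator is at least $c_0Z_j$ except with conditional probability $C/Z_j$. The ratio is always at least $-Cb^r$. Using Lemma 1(b),
$$\mathbb E_Uf\ge\zeta-Cb^r\big(e^{-cn}+\mathbb EZ_j^{-1/2}\big)\ge\zeta-Cb^re^{-cn}.\tag{9}$$

For large $C'$ we have $\zeta-\sqrt{6Ar}\ge1$. Pinsker's inequality gives $\mathbb E_Uf-\mathbb E_Pf\le Cb^r\sqrt\varepsilon$. Combining this with (8) and (9),
$$1\le Cb^r(\sqrt\varepsilon+e^{-cn})\le Cb^r\varepsilon^c .$$
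Hence $\log(1/\varepsilon)\le CA$, as required. ∎

### 2.5 Mechanisms of optimal order

Suppose first that $\sigma=0$. From $x$, choose the daughter $y$ with probability $h(y)/(mh(x))$. A synapse $s$ is then proposed with probability $h(s)/(m^nh(o))$. Enter it with probability $\min_ah_a/h(s)$, and otherwise return to the soma and repeat. Each attempt takes at most $2n$ steps and succeeds with probability at least $c$. Delivery is exactly uniform, which proves the first part of Theorem 1.

For $\sigma>0$ we use a local procedure, constructed in Section B.

**Lemma 3.** *Let $r\ge2$ and $1\le R\le2r$. There is a class of "good" trees of depth $R$, and a procedure that starts at the root and never visits depth $R$, with these properties.*

1. *For every root type, the tree is good with probability at least $1-Ce^{-cr}$.*
2. *On every good tree, the procedure selects an exactly uniform node at depth $R$ in mean time at most $Cr^2$.*

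**Small unevenness.** Let $e^{-n}\le\varepsilon\le1$. The cargo proceeds in stages. While more than $2r$ levels remain below its current node $x$, it applies Lemma 3 with $R=2r$ and moves to the ancestor, $r$ levels below $x$, of the selected node. In the last stage it applies the lemma to all remaining levels and enters the selected synapse.

We compare these moves with the ancestors of a uniform synapse. In a nonfinal stage on a good subtree, the cargo moves to $y$ with probability proportional to $Y_r(y)$. The uniform path does so with probability proportional to $Y_k(y)$, where $k=n-|y|>r$. The total variation distance between the two transitions is at most
$$\frac{\sum_y|Y_k(y)-Y_r(y)|}{\sum_yY_r(y)}.$$
In the final stage the transitions agree on a good subtree.

Let $e(x)$ be the total variation distance if the subtree used at $x$ is good, and let $e(x)=1$ otherwise. Lemma 1(b)–(d) and Lemma 3 give $\mathbb Ee(x)\le Ce^{-cr}$ for a Galton–Watson subtree. If a stage starts at depth $j$, Cauchy–Schwarz gives
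$$m^{-n}\,\mathbb E\sum_se(s_j)=m^{-j}\,\mathbb E\sum_{|x|=j}Y_{n-j}(x)e(x)\le Ce^{-cr}.$$
By Lemma 1(e), a bound of the same form holds for the mean of $e$ along the uniform path.

Couple the two paths stage by stage. The probability of ever meeting a bad subtree or disagreeing is at most $\eta=Cne^{-cr}$. The choice of $r$ below ensures that $\eta\le1$.

The total time spent in stages on good subtrees has mean at most $t_0=C(r^2+nr)$. To control bad subtrees, impose the deadline $\lceil t_0/\eta\rceil$, after which the cargo moves directly away from the soma until absorbed. Then
$$\mathbb ET\le t_0+\eta\lceil t_0/\eta\rceil+n\le Ct_0 .$$
By Markov's inequality, the deadline adds at most $\eta$ to the probability that the coupling fails.

For any distribution $\pi$ on $N$ points,
$$\sum_s\pi_s\log(N\pi_s)\le(1+\log N)\sum_s(\pi_s-1/N)_+ .$$
Therefore $\Delta\le2\eta(1+n\log b)$. Choosing $r=\lceil C\log(2n/\varepsilon)\rceil$ with $C$ large gives $\Delta\le\varepsilon$. Since $r=O(n)$, it also gives
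$$\mathbb ET\le Cn\log(2n/\varepsilon).\tag{10}$$

**Large unevenness.** Divide the $n$ levels into $J$ layers whose thicknesses differ by at most one. In each layer, use the preceding mechanism with $\varepsilon=1$ and fresh randomness. By (P), each layer begins at the root of a fresh Galton–Watson tree.

Lemma 1(a),(c) gives $\mathbb E\log Z_L=L\log m+O(1)$. A layer of thickness $L$ therefore contributes at least $L\log m-C$ to the entropy of $X$ given the tree. By the chain rule, $\Delta\le C''J$ for a constant $C''\ge1$.

If $C''\le\varepsilon\le n/2$, take $J=\lfloor\varepsilon/C''\rfloor$. By (10), the mean time is at most $Cn\log(2\lceil n/J\rceil)\le Cn\log(n/\varepsilon)$. If $1<\varepsilon<C''$, use (10) with tolerance $1$. This completes the proof of Theorem 1. ∎

### 2.6 Asymptotic regimes

Assume that $\sigma>0$.

#### 2.6.1 Constant-speed regime

Let the tree be infinite, with no absorption. Give its rays the distance $e^{-j}$, where $j$ is the depth of their last common node. The set of all rays has Hausdorff dimension $\log m$ (Lyons 1990).

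**Corollary 1.** *For each $v_0\in(0,1]$ there is a set of rays, determined by the tree, whose Hausdorff dimension is almost surely at most $\log m-e^{-C/v_0}$. For every mechanism, almost surely on the event that $\liminf(\text{depth}/\text{time})\ge v_0$, the limiting ray of the cargo belongs to this set.*

*Proof.* Take $K=\sigma^2/2$ and $r=\max(r_0,\lceil2/(Kv_0)\rceil)$. Consider the rays whose node at depth $n$ lies in $F_{n,r}$ for all large $n$. By (2) and Borel–Cantelli, $|F_{n,r}|\le m^ne^{-cn/(rm^r)}$ for all large $n$. This gives the dimension bound.

Repeat the proof of (3) for the walk run until time $t=Krn$ without absorption. Inequality (6) holds for all nodes at depth $n$ at once. For the unvisited part, take a union bound over the at most $t$ nodes of depth $n$ that were reached. All these nodes lie in $F_{n,r}$, except with probability $(1+t)e^{-cD}$, which is summable in $n$. For large $n$, the node of the limiting ray at depth $n$ is visited by time $2n/v_0\le t$. ∎

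#### 2.6.2 Logarithmic regime

**Corollary 2.** *Let $0<\kappa<\sigma^2/\log m$. There is $\delta>0$ such that, for all large $n$ and every mechanism, the expected fraction of synapses satisfying both*
$$\pi_s\ge e^{-n^\delta}/N\qquad\text{and}\qquad\gamma_s\le\kappa\,n\log n$$
*is at most $e^{-n^\delta}$.*

*Proof.* Choose $\eta\in(0,1)$ and $K<\sigma^2$ with $(1+\eta)\kappa<K(1-\eta)/\log m$. Let $r=\lceil(1-\eta)\log_mn\rceil$, so that $D\ge n^{\eta/2}$ for large $n$. By Markov's inequality, a synapse with both properties satisfies
$$\mathbb P(X=s,\ T\le Krn\mid\text{tree})\ge\frac{\eta}{1+\eta}\,\frac{e^{-n^\delta}}N .$$
Sum over such synapses outside $F$, and use (2) and (3). The expected fraction is at most $Ce^{n^\delta-cD}$. Take $\delta=\eta/3$. ∎

Thus almost every synapse either receives a negligible part of its fair share or has a CMFPT at least of order $n\log n$.

## 3. Examples

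Suppose that each segment bifurcates with probability $p\in(0,1)$ and otherwise continues. Then
$$m=1+p,\qquad\sigma^2=\frac{p(1-p)}{(1+p)^2}.$$
The constant $\sigma^2/\log m$ in Corollary 2 is about $0.27$ for $p=1/2$, and it tends to $1$ as $p\to0$. For fixed $p$, Theorems 1 and 3 give these orders of mean time.

| Allowed unevenness | Best mechanism | PTPP with any bias |
|---|---|---|
| $\delta n$, with $n^{-2}\le\delta\le1/2$ | $n\log(1/\delta)$ | at least $n/\sqrt\delta$ |
| $1$ | $n\log n$ | at least $n^{3/2}$ |
| $1/n$ | $n\log n$ | at least $n^2$ |

A random tree can nevertheless have $\sigma=0$. Take two types, thick and thin. A thick node has either two thick daughters, or one thick and two thin daughters. A thin node has either one thick daughter or two thin daughters. Give every alternative positive probability. Then $m=2$, the vector $h$ is proportional to $(2,1)$, and every imbalance vanishes. Even delivery takes linear time.

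Now also allow a thin node to have a single thin daughter, with any positive probability. Balance would require $2h_{\rm thin}=h_{\rm thin}$, so $\sigma>0$. The optimal time for bounded unevenness becomes of order $n\log n$, although the cargo can still read every caliber it meets.

## 4. Conclusions

For the trees considered here, linear delivery time and bounded unevenness are compatible exactly when the visible types satisfy the balance rule. Without that rule, no regulation of bias, pausing or branch choice based on the cargo's own observations can achieve both. The unavoidable cost is logarithmic, and a mechanism with memory attains it. Under the assumptions of Theorem 3, tuning the persistence of the PTPP costs at least a square-root factor.

The model places all synapses at one depth and excludes dead ends. It also excludes information left by earlier cargo, through which a cell could learn its own morphology. The optimal mechanism shows that the lower bound has the right order, and is not proposed as a molecular process. The leading constant in Theorem 1 remains undetermined. Real arbors have modest depth, so such constants would matter in a comparison with experiments.

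# Supplementary Information

## A. Branching-process estimates

This section proves Lemma 1.

**(a)** The increment $W_{k+1}-W_k$ is a sum of $Z_k$ conditionally independent centered terms, each bounded by $Cm^{-k}$. By Hoeffding's lemma,
$$\mathbb E[e^{\theta W_{k+1}}\mid\mathcal F_k]\le\exp\big[(\theta+Cm^{-k}\theta^2)W_k\big].$$
Iterate down to $k=0$. Since $\sum m^{-k}<\infty$, the coefficient stays below $2\theta$ when $\theta$ is small. Hence $\mathbb Ee^{\theta W_k}\le e^{2\theta}$, and $Y_k\le CW_k$ gives (a).

**(b)** Since $Z_j\ge1$ and $\mathbb E_aZ_j\to\infty$, there is $j$ with $\vartheta=\max_a\mathbb E_a[1/Z_j]<1$. The inequality between the harmonic and arithmetic means gives $\mathbb E[1/Z_{k+j}\mid\mathcal F_k]\le\vartheta/Z_k$. Iterate, using that $Z_k$ is nondecreasing.

**(c)** Given $\mathcal F_j$, the variable $m^jY_k=\sum_{|x|=j}Y_{k-j}(x)$ is a sum of $Z_j$ independent terms. Their variances are bounded, and their means are at least $2c_0$ for some $c_0\in(0,1]$. Chebyshev's inequality gives the first claim. With (b), it follows that $\mathbb P(Y_k<c_0m^{-j})\le Ce^{-cj}$ for $j\le k$. For $j>k$ this event is empty. The second claim follows.

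**(d)** Let $j=\lfloor r/2\rfloor$. For every $k\ge r$, (1) gives $\mathbb E[Y_k\mid\mathcal F_j]=h(o)W_j+O(e^{-cr})Y_j$. The conditional variance is at most $Cm^{-j}Y_j$. Thus $\mathbb E|Y_k-h(o)W_j|\le Ce^{-cr}$, and the triangle inequality gives (d).

**(e)** Put $z=m^{-n}\mathbb E\sum_sf(s)$. For any $w>0$, the left side is at most $\mathbb P(Y_n\le w)+z/w$. Take $w=\sqrt z$ and use (c). The cases $z=0$ and $z>1$ are trivial. ∎

## B. Exact selection within a window

This section proves Lemma 3. We use Theorem 1 of Huber (2016), with multiplier $2$ and margin $1/2$:

*There is an algorithm that, given independent coins with unknown success probability $p\le1/4$, produces a coin with success probability exactly $2p$, using at most $38$ input coins on average.*

### B.1 Initial survey

The cargo first performs a depth-first search and counts the nodes discovered at each depth. The root is discovered at the start, and any other node when its parent is visited. The cargo enters a node at depth $k$ only if $k<R$ and every depth up to $k$ has fewer than $r$ discovered nodes. Fewer than $r$ nodes are entered at each depth, so the search takes at most $2rR$ steps.

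Let $j$ be the first depth with $Z_j\ge r$, or $j=R$ if there is no such depth before $R$. All nodes of depth less than $j$ are entered. The cargo therefore learns $j$ and the tree down to depth $j$.

If $j=R$, it selects a uniform node directly, and we call the tree good. Assume from now on that $j<R$, so that $r\le Z_j\le br$.

### B.2 Good trees

Call the tree good if, for all $j\le k\le R$ and every node $z$ at depth $R$,
$$m^{j-R}Z_R\ge c_1r,\qquad m^{j-k}Z_k\le C_1r,\qquad\sum_{i=0}^kY_{k-i}(z_i)\le C_1r.\tag{S1}$$

Given $\mathcal F_j$, the variable $m^{j-k}Z_k$ is a sum of $Z_j$ independent variables $Y_{k-j}(x)$. They satisfy Lemma 1(a). They also satisfy $\mathbb Ee^{-\theta Y}\le e^{-c\theta}$ for small $\theta>0$, because their means are bounded below and their second moments are bounded above. For small $c_1$ and large $C_1$, Chernoff bounds show that the first two conditions fail with probability at most $Ce^{-cr}$.

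For the third condition, fix $k$ and one of the at most $b^R$ possible addresses of $z$. Condition on its existence and on the daughter lists of its strict ancestors. At most $bR$ nodes $w$ branch off the path to $z$, and their subtrees are independent. Summing geometric series gives
$$\sum_{i=0}^kY_{k-i}(z_i)\le\frac m{m-1}\Big(1+\sum_{w:\,|w|\le k}Y_{k-|w|}(w)\Big).$$
By Lemma 1(a), this exceeds $C_1r$ with probability at most $e^{Cr-cC_1r}$. For large $C_1$, a union bound proves the first assertion of Lemma 3.

### B.3 An auxiliary walk

Replace all nodes of depth less than $j$ by one state $*$, joined to each node at depth $j$. Assign weights as follows.

- The edge from a node at depth $k$ toward $*$ has weight $m^{j-k}$.
- Each node at depth $R$ has a loop of weight $rm^{j-R}$.
- The state $*$ has a loop of weight $56C_1r^2$.

The walk chooses an incident edge or loop in proportion to its weight. The total incident weight $\mu(y)$, with loops counted once, is a stationary measure. At interior nodes this is the biased walk with $\chi=m$.

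Fix a good tree. By (S1), $\sum_{y\ne*}\mu(y)\le7C_1r^2\le\mu(*)/8$. By stationarity, a walk started at $*$ is away from $*$ at any given time with probability at most $1/8$.

From $y$ at depth $i$, the mean time to cross the edge toward $*$ is the $\mu$-mass of the subtree of $y$ divided by the weight of that edge. It is therefore at most
$$2\sum_{k=i}^RY_{k-i}(y)+rY_{R-i}(y).$$
Summing along the path and using (S1), the mean time to reach $*$ from any node is at most $7C_1r^2$.

Call $\lceil56C_1r^2\rceil$ consecutive steps of this walk a *round*. For $z\ne*$, let $\mathbf Q(y,z)$ be the probability that a round started at $y$ ends at $z$. The last two bounds and Markov's inequality give
$$p(y):=\sum_{z\ne*}\mathbf Q(y,z)\le\tfrac18+\tfrac18=\tfrac14\qquad\text{for every }y.$$
Iterating the stationarity equation now yields
$$\frac{\mu(z)}{\mu(*)}=\sum_{i\ge1}\mathbf Q^i(*,z),\qquad z\ne*.\tag{S2}$$

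The cargo can perform a round in mean time $O(r^2)$. It represents $*$ by the root, so a move to or from $*$ costs at most $2r$ steps. A step from $*$ leaves it with probability $O(1/r)$, so there are $O(r)$ such moves on average. Visits to depth $R$ are simulated while waiting at the parent. Reaching the starting point of a round costs $O(r)$ steps.

### B.4 The selection

A step of the substochastic kernel $2\mathbf Q$ from $y$ is produced as follows. Independent rounds from $y$ are coins with success probability $p(y)$. Use Huber's algorithm to obtain a coin with success probability $2p(y)$. If this coin fails, the step fails. Otherwise, repeat fresh rounds from $y$ until one ends away from $*$, and take its endpoint. The mean number of rounds is at most $38+2$.

A *trial* draws $i\ge1$ with probability $2^{-i}$ and attempts $i$ steps of $2\mathbf Q$ from $*$. It succeeds if no step fails and the endpoint lies at depth $R$. By (S2), it selects each node $z$ at that depth with probability
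$$\sum_{i\ge1}2^{-i}(2\mathbf Q)^i(*,z)=\frac{(r+1)m^{j-R}}{56C_1r^2+Z_j},$$
which does not depend on $z$. By the first condition in (S1), a trial succeeds with probability at least $c$. Its mean duration is $O(r^2)$. Repeating trials until success proves the second assertion of Lemma 3. ∎

## C. Unevenness of the persistent walk

This section proves Theorem 3. Since $T\ge n$, we may assume that $n\ge3$.

For $x\ne o$, let $q_x$ be the probability that the walk from $x$ reaches a synapse before the parent of $x$. Then $q_x=1$ at depth $n$, and otherwise
$$q_x=\frac{Q_x}{\chi+Q_x},\qquad Q_x=\sum_{y\text{ daughter of }x}q_y .$$
Given that $X$ descends from $x$, it descends from the daughter $y$ with probability $q_y/Q_x$. Write $Y_x=Y_{n-|x|}(x)$. Let $\bar q_i$ be the mean of $q$ for a Galton–Watson subtree rooted at depth $i$.

### C.1 Mean time

Fix the tree outside the subtree of $x$. The probability that $X$ lies in that subtree is
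$$\frac{p\,q_x}{1-p'(1-q_x)},$$
where $p$ and $p'$ are the probabilities of reaching $x$ from the soma and from the parent of $x$. Sum over $x$ at depth $i$ and average over the outside. This shows that the subtree at $X_i$ has a density $\psi_i(q)$ with respect to the Galton–Watson law, where $\psi_i$ is nondecreasing and concave, and $\psi_i(q)/q$ is nonincreasing.

Since $\mathbb E\psi_i(q)=1$, Jensen's inequality and Chebyshev's association inequality give, respectively,
$$\psi_i(q)\ge\min(1,q/\bar q_i),\qquad\mathbb E[1/q_{X_i}]\ge1/\bar q_i.\tag{S3}$$
The mean number of entries into $x$ from its parent is $\mathbb P(X_{|x|}=x\mid\text{tree})/q_x$. Hence
$$\mathbb ET\ge\sum_{i=1}^n1/\bar q_i.\tag{S4}$$

If $\chi\ge2m$, then $\bar q_i\le\bar q_{i+1}/2$, so $\mathbb ET\ge2^{n-1}\ge cn^2$. This suffices because $\varepsilon\ge1/n$. Assume from now on that $\chi<2m$.

### C.2 Regular subtrees

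The difference $q/\mathbb Eq-Q/\mathbb EQ$ has mean zero. As $Q$ increases, it changes sign at most once, from positive to negative. Multiplying it by the increasing function $q/\mathbb Eq+Q/\mathbb EQ$ and taking expectations gives
$$\frac{\mathbb Eq^2}{(\mathbb Eq)^2}\le\frac{\mathbb EQ^2}{(\mathbb EQ)^2}.$$
Call the left side $V_i$ at depth $i$. Then $V_i\le V_{i+1}/m+C$ and $V_n=1$, so $V_i\le C$. By the Paley–Zygmund inequality, $\mathbb P(q\ge\bar q_i/2)\ge c$.

By Lemma 1(a),(c) and the pigeonhole principle, there is $w_i\in[c,C]$ such that the event
$$q_x\ge\bar q_i/2,\qquad w_i\le Y_x\le\Big(1+\frac1{2b}\Big)w_i$$
has probability at least $c$. Call a node at depth $i$ *regular* when this event holds.

The function $f(z)=z/(\chi+z)$ is increasing and concave, with $f(0)=0$. If a node $x$ at depth $i$ has a daughter with $q\ge\theta\bar q_{i+1}$, where $\theta\le1$, then
$$q_x\ge f(\theta\bar q_{i+1})\ge(\theta/m)f(m\bar q_{i+1})\ge(\theta/m)\,\bar q_i .$$
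By (S3), $\psi_i(q_x)\ge c$ whenever $x$ has a regular daughter or granddaughter.

### C.3 Local unevenness

Let $d(x)$ be the Kullback–Leibler divergence of $(q_y/Q_x)_y$ from $(Y_y/(mY_x))_y$, where $y$ runs over the daughters of $x$. By the chain rule, $\Delta=\sum_{i<n}\mathbb Ed(X_i)$.

Put $\omega_x=Y_x/q_x$ and $\bar\omega_x=\sum_y(q_y/Q_x)\,\omega_y$. The recursion for $q$ gives
$$\omega_x=Y_x+(\chi/m)\,\bar\omega_x.\tag{S5}$$
The ratio of the two distributions at $y$ is $\bar\omega_x/\omega_y$. If all daughters have $Y_y\in[c,C]$, Pinsker's inequality gives
$$|\omega_y-\bar\omega_x|\le C\omega_y\sqrt{d(x)}.\tag{S6}$$

Fix $1\le i\le n-2$ and two possible daughter numbers $k<k'$. With probability at least $c$, a Galton–Watson node $x$ at depth $i$ has the following configuration. It has $k'$ daughters, the first daughter $y$ has $k$ daughters, the others have $k'$ each, and all granddaughters are regular.

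In this configuration, all daughters and granddaughters have $Y\in[c,C]$ and, by (S5), $\omega\le C/\bar q_{i+2}$. If $y'$ is the second daughter, then (S5) also gives
$$\frac{w_{i+2}}{2m}\le Y_{y'}-Y_y\le|\omega_{y'}-\omega_y|+2|\bar\omega_{y'}-\bar\omega_y| .$$
At least one of two alternatives therefore holds.

1. With probability at least $c$, the configuration occurs and $|\omega_{y'}-\omega_y|\ge c$. Then (S6) gives $d(x)\ge c\,\bar q_{i+2}^{\,2}$.
2. With probability at least $c$, the configuration occurs and two granddaughters have $\omega$-values at least $c$ apart. By a union bound, two independent subtrees at depth $i+2$ are both regular and differ in this way with probability at least $c$. Hence, with probability at least $c$, a node at depth $i+1$ has $k'$ regular daughters, two of which differ in this way. By (S6), that node has $d\ge c\,\bar q_{i+2}^{\,2}$.

In either case, Section C.2 shows that the density $\psi$ is at least $c$ on the event in question. Consequently,
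$$\mathbb Ed(X_i)+\mathbb Ed(X_{i+1})\ge c\,\bar q_{i+2}^{\,2}.$$
Sum over $i$, and apply Hölder's inequality and (S4):
$$\varepsilon\ge c\sum_{i=3}^n\bar q_i^{\,2}\ge\frac{c\,(n-2)^3}{\big(\sum_{i=3}^n1/\bar q_i\big)^2}\ge\frac{c\,n^3}{(\mathbb ET)^2}.$$
This proves Theorem 3. ∎
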